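# Short convergence proofs for line-search and dogleg globalizations of Newton–Krylov methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Pawlowski, Shadid, Simonis, and Walker gave a global convergence theorem for inexact Newton methods whose step lengths satisfy the Wolfe conditions. It assumes that the forcing terms are bounded away from one and that the Jacobian satisfies a Lipschitz condition on the initial level set. We give a short, self-contained proof based on one eventually monotone sequence, formed from the residual norm and the smallest singular value of the Jacobian. The proof also strengthens the conclusion: if the inverse Jacobians exist and are bounded along a subsequence, then the whole sequence of iterates converges to a solution at which the Jacobian is nonsingular. We include a short proof of the same authors' theorem on the dogleg method for continuously differentiable residual functions.

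## 1 Introduction

An *inexact Newton method* [3] seeks a zero of $F:\mathbb{R}^n\to\mathbb{R}^n$ by computing, at each iterate $u_k$, a step $s_k$ for which

$$\|F(u_k)+F'(u_k)s_k\|\le\eta_k\|F(u_k)\|,\qquad 0\le\eta_k\le\eta_{\max}<1. \tag{1.1}$$

The numbers $\eta_k$ are the *forcing terms*. When $s_k$ comes from a Krylov subspace solver, one speaks of a *Newton–Krylov method*. Far from a solution the step may fail to reduce $\|F\|$, so it is usually modified by a *globalization*, such as a line search or a trust region procedure.

Pawlowski, Shadid, Simonis, and Walker [8] prove two global convergence theorems for such methods. The principal one, [8, Th. 2.5], concerns the Moré–Thuente line search [6]. Assuming a Lipschitz condition on $F'$ and the Wolfe conditions at every step, it makes two assertions:

1. If $F'(u_k)^{-1}$ exists and is bounded along a subsequence, then $F(u_k)\to0$.
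2. If $u_*$ is a limit point of $\{u_k\}$ and $F'(u_*)$ is nonsingular, then $F(u_*)=0$ and $u_k\to u_*$.

The other, [8, Th. 2.7], concerns a dogleg method. Our aim is to prove both theorems simply, using only elementary calculus and linear algebra.

The proof of the line-search theorem in [8] begins by showing that the residuals tend to zero. For this it invokes Wolfe's theorem on line-search minimization [4, Th. 6.3.3]. It then bounds the step-length factors above and below, derives a local contraction estimate for $\|F\|$, and rules out repeated crossings of an annulus about $u_*$. The second half can be shortened with the convergence theory of Eisenstat and Walker [5, §3], which gives the shortest earlier route known to us. That route still needs two separate convergence theorems. Moreover, the first of them requires a Lipschitz gradient for $\frac12\|F\|^2$, which the hypotheses do not provide (see §3).

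We argue in the opposite order. Let $\mu_k$ be the smallest singular value of $F'(u_k)$, truncated at one. The sufficient decrease condition implies that, for some constant $c$,

$$\mu_k^2-c\,\|F(u_k)\|\quad\text{is eventually nondecreasing.} \tag{1.2}$$

Thus $\mu_k$ converges, and a bound on the inverse Jacobians along a subsequence becomes a bound for all large $k$. The step lengths are then dominated by a telescoping series, so the iterates converge. Passing to the limit in the curvature condition shows that the limit is a solution. Both assertions follow at once, with no lower bound on the step-length factors, no contraction estimate, and no argument confining the iterates to a neighborhood.

Several ingredients are known. The descent property of inexact Newton steps appears in Brown and Saad [2] and in [5]. Bounding a step by the decrease it produces in $\|F\|$ is a device of [5], also used in [8]. Comparing the square of the smallest singular value with the residual norm is familiar from Newton–Kantorovich theory; see, e.g., Polyak and Tremba [10]. Oymak and Soltanolkotabi [7] analyze gradient descent with a potential combining residual norm and distance traveled, assuming singular value bounds on a ball. We have not seen (1.2), or this use of it, elsewhere.

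The methods and theorems are stated in §2. In §3 we comment on the hypotheses, and §4 concludes. Complete proofs are in the appendix. We fix an arbitrary inner product $\langle\cdot,\cdot\rangle$ on $\mathbb{R}^n$, write $\|\cdot\|$ for the associated vector and operator norms, and set $f(u)\equiv\frac12\|F(u)\|^2$. All sequences of iterates are infinite.

## 2 The numerical methods

### 2.1 The line-search method

The analysis depends only on the inequalities that the line search enforces, so we state the method in those terms.

**Algorithm INW: Inexact Newton Method with Wolfe Line Search**

> Given $u_0$, $\eta_{\max}\in[0,1)$, and $\alpha,\beta\in(0,1)$, do the following for $k=0,1,\ldots$
>
> 1. Find $s_k$ satisfying (1.1), and put $\phi_k(\lambda)\equiv f(u_k+\lambda s_k)$.
> 2. Find $\lambda_k>0$ satisfying (2.1) and (2.2) below.
> 3. Put $u_{k+1}=u_k+\lambda_ks_k$.

The *sufficient decrease* and *curvature* conditions are

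$$\phi_k(\lambda_k)\le\phi_k(0)+\alpha\lambda_k\phi_k'(0), \tag{2.1}$$

$$\phi_k'(\lambda_k)\ge\beta\phi_k'(0). \tag{2.2}$$

Theorem 2.5 of [8] assumes (2.1) together with $|\phi_k'(\lambda_k)|\le\beta|\phi_k'(0)|$. The latter implies (2.2) because $\phi_k'(0)\le0$. Hence every sequence covered by that theorem is produced by Algorithm INW.

Let $\mathcal L\equiv\{u:\|F(u)\|\le\|F(u_0)\|\}$.

**Assumption 2.1** *The function $F$ is continuous on $\mathbb{R}^n$ and differentiable at each point of $\mathcal L$. There is a $\Gamma>0$ such that each $u\in\mathcal L$ has a neighborhood $N(u)$ with*

$$\|F'(v)-F'(u)\|\le\Gamma\|v-u\|,\qquad v\in N(u)\cap\mathcal L. \tag{2.3}$$

This is the hypothesis of [8, Th. 2.5] in its weakest reading, since the neighborhoods need not have a uniform size. Continuity of $F$ follows from the standing assumption of [8, §2.3]. We do not assume that $\mathcal L$ is convex or bounded, or that $F'$ is bounded on it.

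Our main result is the following. It is proved in §A1.

**Theorem 2.2** *Let Assumption 2.1 hold, and let $\{u_k\}$ be produced by Algorithm* INW.

(a) *If $F'(u_k)^{-1}$ exists and is bounded along some subsequence, then $\sum_k\|u_{k+1}-u_k\|<\infty$, and $\{u_k\}$ converges to a zero of $F$ at which $F'$ is nonsingular. In particular, $F(u_k)\to0$.*

(b) *If $u_*$ is a limit point of $\{u_k\}$ and $F'(u_*)$ is nonsingular, then $F(u_*)=0$ and $u_k\to u_*$.*

Theorem 2.5 of [8] consists of part (b) and the conclusion $F(u_k)\to0$ of part (a). The rest of part (a) shows that the hypotheses of (a) and (b) are in fact equivalent.

### 2.2 The dogleg method

Let $m_k(s)\equiv\|F(u_k)+F'(u_k)s\|$ and $d_k\equiv-\nabla f(u_k)$. The gradient may be taken with respect to any fixed inner product. The *Cauchy point* $s_k^{\rm CP}$ minimizes $m_k$ over $\{\sigma d_k:\sigma\ge0\}$.

**Algorithm INDL: Inexact Newton Dogleg Method** [8]

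> Given $u_0$, $\eta_{\max}\in[0,1)$, $t\in(0,1)$, and $\delta_{\min}>0$, do the following for $k=0,1,\ldots$
>
> 1. Find $s_k^{\rm IN}$ satisfying (1.1).
> 2. Find a radius $\delta_k\ge\delta_{\min}$ whose dogleg step $s_k$ satisfies (2.4) below.
> 3. Put $u_{k+1}=u_k+s_k$.

The dogleg step is given by the first of these rules that applies:

- $s_k=s_k^{\rm IN}$, when $\|s_k^{\rm IN}\|\le\delta_k$;
- $s_k=(\delta_k/\|s_k^{\rm CP}\|)\,s_k^{\rm CP}$, when $\|s_k^{\rm CP}\|\ge\delta_k$;
- $s_k$ is the point of norm $\delta_k$ on the segment from $s_k^{\rm CP}$ to $s_k^{\rm IN}$.

The acceptance test is

$$\|F(u_k)\|-\|F(u_k+s_k)\|\ge t\,\big[\|F(u_k)\|-m_k(s_k)\big]. \tag{2.4}$$

The procedures for adjusting the radius in [8] all maintain $\delta_k\ge\delta_{\min}$, and nothing else about them matters here. More general dogleg methods are treated in [9].

Call $u$ a *stationary point* of $\|F\|$ if $s=0$ minimizes $\|F(u)+F'(u)s\|$. The next result is [8, Th. 2.7].

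**Theorem 2.3** *Let $F$ be continuously differentiable, and let $u_*$ be a limit point of a sequence $\{u_k\}$ produced by Algorithm* INDL. *Then $u_*$ is a stationary point of $\|F\|$. If $F'(u_*)$ is nonsingular, then $F(u_*)=0$, $u_k\to u_*$, and $s_k=s_k^{\rm IN}$ for all large $k$.*

The proof in [8] computes the Cauchy point explicitly, estimates three cases separately, and appeals twice to [5, Cor. 3.6]. The proof in §A2 needs only one convexity inequality and a short capture argument. The capture argument is not new: it follows [5, §3] and parallels the capture theorem in [1].

## 3 Additional remarks on the hypotheses

• *The gradient of $f$.* To apply Wolfe's theorem, the proof in [8] infers that $\nabla f$ is Lipschitz continuous on $\mathcal L$ from the corresponding property of $F'$. This can fail when $\mathcal L$ is unbounded. With the Euclidean norm, take

$$F(x,y)=(xy,\;y^2-y)^T$$

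and any $u_0$ with $F(u_0)\ne0$. The Jacobian is affine, hence globally Lipschitz, and it is the identity at the solution $(0,1)$. However, the $x$-axis lies in the interior of $\mathcal L$, and $f_{yy}(x,0)=x^2+1$ is unbounded there. Our proof uses only the continuity of $\nabla f$ on $\mathcal L$.

• *The local form of the Lipschitz condition.* If (2.3) holds for all $u,v\in\mathcal L$, then Step 2 of §A1 reduces to the single line

$$\mu_k-\mu_{k+1}\le\|F'(u_{k+1})-F'(u_k)\|\le\Gamma\|u_{k+1}-u_k\|.$$

The rest of that step serves only to cover the weaker Assumption 2.1.

• *The two line-search conditions.* Convergence of the iterates in Theorem 2.2 uses (2.1) but not (2.2). The curvature condition is needed only to show that the limit is a zero of $F$.

## 4 Conclusions

Under Assumption 2.1, an inexact Newton method with a Wolfe line search has two possible outcomes. Either the smallest singular value of the Jacobian tends to zero along the whole sequence of iterates, or the iterates converge, along a path of finite length, to a solution with nonsingular Jacobian. This alternative follows from the monotonicity property (1.2) and contains the line-search theorem of [8]. For continuously differentiable $F$, the dogleg theorem of [8] follows from the convexity of the linear model norm and a standard capture argument.

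## Appendix

In both proofs we write $a_k\equiv\|F(u_k)\|$, $J_k\equiv F'(u_k)$, and $\eta\equiv\eta_{\max}$.

### A1 The line-search method: proof of Theorem 2.2

By Assumption 2.1, $\mathcal L$ is closed, and $F'$ and $f'$ are continuous on $\mathcal L$. Also, (2.3) holds whenever the segment $[u,v]$ lies in $\mathcal L$. Indeed, by continuity there is a last point $w$ of the segment with $\|F'(w)-F'(u)\|\le\Gamma\|w-u\|$. If $w\ne v$, then (2.3) applied at $w$ gives a later one.

Put $p_k\equiv u_{k+1}-u_k=\lambda_ks_k$ and

$$\mu_k\equiv\min\Big\{1,\ \min_{\|s\|=1}\|J_ks\|\Big\}.$$

Then $\mu_k\|s\|\le\|J_ks\|$ for all $s$, and $\mu_k-\mu_{k+1}\le\|J_{k+1}-J_k\|$.

**Step 1: the decrease in the residual controls $J_kp_k$.** By (1.1),

$$\|J_ks_k\|\le2a_k,\qquad \phi_k'(0)=\langle F(u_k),F(u_k)+J_ks_k\rangle-a_k^2\le-(1-\eta)a_k^2. \tag{A1.1}$$

Hence (2.1) gives

$$\alpha(1-\eta)\lambda_ka_k^2\le\tfrac12(a_k^2-a_{k+1}^2)\le a_k(a_k-a_{k+1}).$$

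Thus $\{a_k\}$ is nonincreasing and convergent, the iterates lie in $\mathcal L$, and

$$\|J_kp_k\|\le2\lambda_ka_k\le C(a_k-a_{k+1}),\qquad C\equiv\frac{2}{\alpha(1-\eta)}. \tag{A1.2}$$

(When $a_k=0$, all three terms vanish.)

If $a_0=0$, then every $a_k$ is zero, and by (A1.2) the sequence is constant from the first $k$ at which $J_k$ is nonsingular. Part (a) is then trivial. So assume $a_0>0$, in which case $a_1<a_0$ by (A1.2).

**Step 2: the step controls the decrease in $\mu_k$.** We claim that, for some constant $K$ and all large $k$,

$$\mu_k-\mu_{k+1}\le K\|p_k\|. \tag{A1.3}$$

If $[u_k,u_{k+1}]\subset\mathcal L$, this holds with $K=\Gamma$. Otherwise, let $[u_k,v]$ be the longest initial part of that segment lying in $\mathcal L$. Continuity of $F$ and the mean value inequality on $[u_k,v]$ give

$$a_0=\|F(v)\|\le a_k+\|J_kp_k\|+\Gamma\|p_k\|^2.$$

Here $a_k\le a_1$ for $k\ge1$, and $\|J_kp_k\|\to0$ by (A1.2). For large $k$, this forces $\|p_k\|\ge r\equiv\sqrt{(a_0-a_1)/(2\Gamma)}$, so $\mu_k-\mu_{k+1}\le1\le\|p_k\|/r$. Thus (A1.3) holds with $K=\max\{\Gamma,1/r\}$.

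**Step 3: the iterates converge.** For large $k$, (A1.3) and (A1.2) give

$$\mu_k^2-\mu_{k+1}^2\le2\mu_k(\mu_k-\mu_{k+1})\le2K\mu_k\|p_k\|\le2K\|J_kp_k\|\le2KC(a_k-a_{k+1}).$$

So $\mu_k^2-2KCa_k$ is eventually nondecreasing. It is at most one, so it converges, and therefore $\{\mu_k\}$ converges.

By the hypothesis of (a), the limit is positive. Hence there is a $\mu>0$ with $\mu_k\ge\mu$ for all large $k$. For these $k$, (A1.2) and (A1.1) yield

$$\|p_k\|\le\frac C\mu\,(a_k-a_{k+1}),\qquad\|s_k\|\le\frac{2a_0}{\mu}.$$

The first bound telescopes, so $\sum_k\|p_k\|<\infty$ and $u_k$ converges to some $\bar u\in\mathcal L$. By continuity, $\|F'(\bar u)s\|\ge\mu\|s\|$ for all $s$, so $F'(\bar u)$ is nonsingular.

**Step 4: the limit is a solution.** By (A1.1) and (2.2),

$$(1-\beta)(1-\eta)a_k^2\le\phi_k'(\lambda_k)-\phi_k'(0)=\big[f'(u_{k+1})-f'(u_k)\big]s_k.$$

The right-hand side tends to zero because $u_k\to\bar u$ and $\{s_k\}$ is bounded. Hence $F(\bar u)=0$, which proves (a).

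For (b), the inverse Jacobians exist and are bounded along a subsequence converging to $u_*$, by the continuity of $F'$ on $\mathcal L$. So (a) applies, and the limit it provides must be $u_*$. ∎

### A2 The dogleg method: proof of Theorem 2.3

Suppose that $\sigma\ge0$ and $\|\sigma d_k\|\le\delta_{\min}$. The dogleg step lies either between $\sigma d_k$ and $s_k^{\rm CP}$ or between $s_k^{\rm CP}$ and $s_k^{\rm IN}$. Since $m_k$ is convex and $m_k(s_k^{\rm CP})\le m_k(\sigma d_k)$, it follows that

$$m_k(s_k)\le\max\{\eta a_k,\ m_k(\sigma d_k)\}. \tag{A2.1}$$

Taking $\sigma=0$ gives $m_k(s_k)\le a_k$, so (2.4) yields

$$0\le t\,[a_k-m_k(s_k)]\le a_k-a_{k+1}.$$

Thus $a_k$ decreases to $a_*\equiv\|F(u_*)\|$, and $m_k(s_k)\to a_*$ as well.

Let $d_*\equiv-\nabla f(u_*)$. The convex function $q(s)\equiv\frac12\|F(u_*)+F'(u_*)s\|^2$ has gradient $-d_*$ at $s=0$. If $d_*\ne0$, then $a_*>0$, and we can fix $\sigma>0$ with $\|\sigma d_*\|<\delta_{\min}$ and $q(\sigma d_*)<q(0)$. Passing to the limit in (A2.1) along a subsequence converging to $u_*$ gives

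$$a_*\le\max\{\eta a_*,\ \|F(u_*)+\sigma F'(u_*)d_*\|\}<a_*,$$

which is impossible. Hence $d_*=0$, so $s=0$ minimizes $q$ and $u_*$ is stationary.

Now let $F'(u_*)$ be nonsingular. Then the minimum of $q$ is zero, so $F(u_*)=0$ and $a_k\to0$. By nonsingularity and continuous differentiability, there are a constant $M$ and a closed ball $B$ of radius $\rho>0$ about $u_*$ such that

$$\|F'(u)^{-1}\|\le M\quad\text{and}\quad\|u-u_*\|\le M\|F(u)\|,\qquad u\in B.$$

From $m_k(s_k)\le a_k$ we have $\|J_ks_k\|\le2a_k$. Therefore $u_k\in B$ implies

$$\|u_{k+1}-u_*\|\le\|u_k-u_*\|+\|s_k\|\le3Ma_k.$$

Since $u_*$ is a limit point, some $k$ has $u_k\in B$ and $3Ma_k\le\rho$. By induction all later iterates lie in $B$, and so $\|u_k-u_*\|\le Ma_k\to0$.

Finally, (1.1) gives $\|s_k^{\rm IN}\|\le2Ma_k\le\delta_{\min}\le\delta_k$ for all large $k$. For these $k$, the first dogleg rule applies and $s_k=s_k^{\rm IN}$. ∎
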